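# Negative edge weights remove the square from Cheeger's inequality in decentralized consensus optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized incremental primal-dual method of Chen, Chen and Ye enforces consensus through a weighted Laplacian, but never uses the positivity of the weights. We ask how well conditioned this matrix can be if it is allowed to be indefinite. On a network with $m$ nodes and vertex expansion $\Psi$, the best nonnegative weights can have condition number of order $\Psi^{-2}$. We prove that every connected network has real weights with condition number $\Psi^{-1}\log^{O(1)}(\Psi m)$, up to an absolute constant. The matrix is symmetric, is supported on the original edges, and needs no auxiliary variables. The bound is optimal up to the logarithmic factor. On lattices we give explicit weights of optimal order, which reduce the iteration count of the unchanged method on a square lattice from order $m^2$ to order $m^{3/2}$. On complete binary trees, negative weights gain only a constant factor.

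*Keywords:* Decentralized consensus optimization; primal-dual method; indefinite Laplacian; Cheeger inequality; treewidth.

Mathematics Subject Classification 2020: 90C25, 05C50, 05C83, 68W15

## 1. Introduction

This paper concerns the choice of the matrix $M$ in the decentralized consensus optimization problem

$$\min_{x\in\mathbb R^{mn}} f(x):=\sum_{i=1}^m f_i(x_i)\quad\text{subject to } Mx=0. \tag{1.1}$$

The agents are the $m\ge2$ nodes of a simple connected graph $G=(V,E)$ with maximum degree $\Delta$. Each $f_i:\mathbb R^n\to\mathbb R$ is convex with an $L_f$-Lipschitz gradient, and we assume that a solution $x^*$ exists.

We take $M=L_w\otimes I_n$, where for weights $w\in\mathbb R^E$

$$L_w=\sum_{ij\in E}w_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top .$$

These are exactly the symmetric matrices with zero row sums whose off-diagonal entries are supported on $E$. Call $w$ *admissible* if $\ker L_w=\mathbb R\mathbf 1$, so that $Mx=0$ expresses consensus. Let $\sigma(L_w)$ be the smallest modulus of a nonzero eigenvalue, and put

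$$\kappa(L_w)=\frac{\|L_w\|}{\sigma(L_w)},\qquad \kappa_+(G)=\inf_{w\ge0}\kappa(L_w),\qquad \kappa_\pm(G)=\inf_{w\in\mathbb R^E}\kappa(L_w),$$

with both infima over admissible weights.

The randomized incremental primal-dual (RIPD) method of Chen, Chen and Ye [5] keeps one multiplier per node and evaluates one block row of $M$ in each dual update. Its authors remark that weighted Laplacians may be used. (Their default, the symmetric normalized Laplacian, annihilates $\mathbf 1$ only on regular graphs, so we work with $L_w$ throughout.) Because $M$ appears only in a constraint, RIPD does not need $L_w\succeq0$. This suggests a question: *how much can be gained by making the Laplacian indefinite?*

The path shows that the gain can be large. All nonnegative weights on it have $\kappa=\Omega(m^2)$. With weights $+1,-1,+1,\dots$, the interior rows become $\pm(x_{i+1}-x_{i-1})$. The second difference has turned into a first difference, and $\kappa=O(m)$.

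For general networks, let $\mathcal N(S)$ be the set of nodes outside $S$ with a neighbor in $S$. The vertex expansion is

$$\Psi=\min_{0<|S|\le m/2}\frac{|\mathcal N(S)|}{|S|}\in\Big[\frac2m,\,2\Big].$$

Cheeger's inequality for optimal nonnegative weights [12, 15, 17] reads

$$c\,\Psi^{-1}\le\kappa_+(G)\le C\,\Psi^{-2}\log(2\Delta), \tag{1.2}$$

and both sides are sharp. Here and below, $c$ and $C$ denote positive absolute constants.

We make two contributions. First, we prove that negative weights replace $\Psi^{-2}$ in (1.2) by $\Psi^{-1}$ on every graph, up to logarithms. Both exponents in (1.2) are halved on graphs of bounded degree, and both new exponents are attained. Second, we prove upper and lower iteration bounds for RIPD in terms of $\kappa(L_w)$, which show that the gain is realized by the algorithm.

Section 2 discusses earlier work, and Sec. 3 states the results. The proofs are in Sec. 4. Section 5 gives the examples that establish sharpness, and Sec. 6 concludes.

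## 2. Related Work

The constraint $Mx=0$ with a Laplacian $M$ is also used by Lan, Lee and Zhou [16]. The complexity theory of Scaman et al. [20] assumes a positive semidefinite gossip matrix. In that theory, Chebyshev inner loops achieve dependence on $\sqrt{\kappa_+}$, as do methods with multipliers on edges. Those methods change the operator that defines the constraint, and we do not claim to improve their general rates. We study what a single matrix on the given nodes and edges can achieve.

Weight optimization was developed by Boyd, Diaconis and Xiao [2] and by Xiao and Boyd [22]. The latter allow negative weights, but convergence of their symmetric averaging iteration forces $L_w\succeq0$. Roch [18] identified vertex expansion as an obstruction. Olesker-Taylor and Zanetti [17] proved (1.2) with $\log m$ in place of $\log(2\Delta)$. The optimal form is due to Kwok, Lau and Tung [15] and to Jain, Pham and Vuong [12]. Jarret [13] gives Cheeger-type estimates with negative weights for the gap at the bottom of the spectrum. The gap studied here lies in its interior.

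Square-root gains are known when the state space may be enlarged. Chen, Lovász and Pak [6] lift Markov chains so that they mix in time nearly inverse to the conductance. Somma and Boixo [21] amplify spectral gaps using an auxiliary register. Childs and Ge [9] obtain linear dispersion on certain crystal lattices by using the sites of a unit cell as the extra states. Our Lemma 4.2 uses the same underlying idea, which is to replace $B^\top B$ by a first-order system in $B$ and $B^\top$. It stores the extra variables at nodes of degree two.

The main difficulty is to find room for such a system inside an arbitrary graph. We use the degree-three treewidth sparsifiers of Chekuri and Chuzhoy [3] and the confluent flow theorem of Chen et al. [7]. We also adapt three arguments: repeated contraction and sparsification from Korhonen [14], the deletable edge argument of Chekuri, Khanna and Shepherd [4], and expander trimming from Saranurak and Wang [19].

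## 3. The Incremental Primal-Dual Method with Signed Weights

Algorithm 1 is the method of [5] with uniform sampling. We write $M_i$ for the $i$th block row of $M$. As in [5], an iteration costs two messages for each edge of nonzero weight at the selected node.

**Algorithm 1.** RIPD with admissible weights, scaled so that $\|L_w\|=1$.

Set $x^0=x^1$ and $z^1=0$. For $t=1,\dots,N$, draw $i_t\in V$ uniformly and independently, and compute

$$\begin{aligned}
\bar x^t&=2x^t-x^{t-1},\\
z_i^{t+1}&=z_i^t+\tau^{-1}M_i\bar x^t\ \text{ if } i=i_t,\qquad z_i^{t+1}=z_i^t\ \text{ otherwise},\\
\tilde z^{t+1}&=z^t+m(z^{t+1}-z^t),\\
x^{t+1}&=x^t-\eta^{-1}\big(\nabla f(x^t)+M\tilde z^{t+1}\big).
\end{aligned}$$

Return $\underline x^N=N^{-1}\sum_{t=1}^Nx^{t+1}$.

Our main result is the counterpart of (1.2) for real weights.

**Theorem 3.1.** *There are absolute constants $C$ and $a$ such that every connected graph satisfies*

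$$\frac1{\sqrt{8\Delta\Psi}}\le\sqrt{\frac{\kappa_+(G)}{4\Delta}}\le\kappa_\pm(G)\le\frac{C\log^a(\Psi m)}{\Psi}. \tag{3.1}$$

*The upper bound is achieved with at most $3m/2$ nonzero weights.*

The upper bound does not involve the degree. For example, a vertex-transitive graph has $\Psi^{-1}=O(\operatorname{diam}G)$ [1], so its $\kappa_\pm$ is at most its diameter times a polylogarithmic factor. In the following cases the weights are explicit and no logarithm is lost.

**Theorem 3.2.**

(a) *Every connected graph has $\kappa_\pm(G)\le18m$.*

(b) *If no two nodes of degree at least three are adjacent, then $\kappa_\pm(G)\le30(2\Delta+3)\sqrt{\kappa_+(G)}$.*

(c) *A rectangular lattice of dimension $r$ whose longest side has $\ell$ nodes satisfies $\kappa_+=\Theta_r(\ell^2)$ and $\kappa_\pm=\Theta_r(\ell)$.*

The next theorem relates the condition number to the algorithm. Let $\Pi$ be the orthogonal projection onto the complement of the consensus subspace.

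**Theorem 3.3.** *Let $w$ be admissible, with $\|L_w\|=1$ and $\kappa=\kappa(L_w)$.*

(a) *Let $R\ge\|x^1-x^*\|$ and $\gamma\ge\|\nabla f(x^*)\|$ be positive. Set $\tau=R/(\kappa\gamma)$, $\eta=L_f+8m/\tau$ and $\Lambda=(L_fR^2+9m\kappa\gamma R)/2$. Then*

$$\mathbb E|f(\underline x^N)-f(x^*)|\le\frac{4\Lambda}N,\qquad \gamma\,\mathbb E\|\Pi\underline x^N\|\le\frac{3\Lambda}N. \tag{3.2}$$

(b) *There is an instance with $L_f=R=\gamma=1$ on which $\mathbb E\|\Pi\underline x^N\|\ge1/2$ for all $\tau>0$, all $\eta\ge1+m/\tau$ and all $N\le m\kappa/6$.*

If $w\ge0$, some diagonal entry of $L_w$ is at least $1/2$. Part (b) therefore covers all constant step sizes that condition (3.5) of [5] permits under uniform sampling.

**Corollary 3.1.** *On every connected network there are weights for which both errors in (3.2) are at most $\epsilon$ after*

$$O\Big(1+\frac{L_fR^2+m\gamma R\,\Psi^{-1}\log^a(\Psi m)}{\epsilon}\Big)$$

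*iterations, each using at most six messages in expectation.*

On a square lattice with $L_f=R=\gamma=1$, signed weights reach error $1/4$ in $O(m^{3/2})$ iterations. Every choice of nonnegative weights needs $\Omega(m^2)$ iterations on some such instance.

## 4. Spectral and Convergence Analysis

We first construct weights from a combinatorial structure called a core. We then find a good core in every graph, and finally analyze Algorithm 1.

Two elementary observations will be used. First, $\|L_w\|\le2\max_i\sum_j|w_{ij}|$. Second, if for every $b\perp\mathbf 1$ the equation $L_wx=b$ has a solution with $\|x\|\le A\|b\|$, then $w$ is admissible and $\sigma(L_w)\ge1/A$. For a positive vector $\mu$ we write $\|y\|_\mu^2=\sum_v\mu_vy_v^2$ and $\mu(S)=\sum_{v\in S}\mu_v$.

**Lemma 4.1.** *A tree with $s$ nodes and root $o$ has weights with $\sum_j|w_{ij}|\le3$ for all $i$, and a matrix $\Gamma$ with $\|\Gamma\|\le3s$, such that for every $b$*

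$$(\Gamma b)_o=0,\qquad L_w\Gamma b=b-(\mathbf 1^\top b)\mathbf e_o .$$

**Proof.** Let $h_v$ be the indicator of the subtree at $v$, let $s_v$ be its size, and let $v'$ be the parent of $v$. For any nonzero weights, the matrix

$$\Gamma=\sum_{v\ne o}w_{vv'}^{-1}h_vh_v^\top \tag{4.1}$$

satisfies both identities, since $L_w\Gamma b=\sum_{v\neq o}(h_v^\top b)(\mathbf e_v-\mathbf e_{v'})$.

Call $vv'$ *heavy* if $s_v>s_{v'}/2$ and *light* otherwise. Give a light edge the weight $s_v/s_{v'}$. Give a heavy edge the weight $(-1)^q$, where $q$ counts the heavy edges between $o$ and $v'$. Each node has at most one parent edge, at most one heavy child edge, and light child edges of total weight at most one. This gives the bound 3.

Each entry of the heavy part of (4.1) is an alternating sum $1-1+\cdots$, so it is 0 or 1. That part has norm at most $s$. The light part is nonnegative, and its $i$th row sum is $\sum s_{v'}$ over the light edges between $o$ and $i$. Successive terms decrease by a factor of at least two, so this part has norm at most $2s$. □

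**Definition 4.1.** A *core* of $G$ consists of

- a connected subgraph $H$ in which no two nodes of degree at least three are adjacent, degrees and adjacency being those of $H$;
- a spanning forest of $G$ in which every tree contains exactly one node of $H$, its root.

Let $\mu_v$ be the size of the tree rooted at $v$, and put $\rho_{uv}=\mu_u+\mu_v$. The core is a *$K$-core* if $\mu_v\le K$ for all $v$ and

$$\min_{\alpha\in\mathbb R}\|y-\alpha\mathbf 1\|_\mu^2\le K^2\sum_{uv\in E(H)}\frac{(y_u-y_v)^2}{\rho_{uv}}\qquad\text{for all }y\in\mathbb R^{V(H)}. \tag{4.2}$$

Inequality (4.2) has the constant $K^2$. The next lemma turns it into a condition number of order $K$. In electrical terms, it places positive and negative resistances in series so that they almost cancel.

**Lemma 4.2.** *If $G$ has a $K$-core in which $H$ has maximum degree $\Delta_H$, then some weights supported on $H$ and the forest satisfy $\kappa(L_w)\le30(2\Delta_H+3)K$.*

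**Proof.** We first work on $H$. Let $A$ be a maximal independent set containing all nodes of degree at least three. Join each node outside $A$ to one of its neighbors in $A$, and give these edges weight 1. They form a spanning forest of stars. Let $L_0$ be its Laplacian, and let $\mathcal Y=\ker L_0$ be the space of vectors constant on each star.

Let $B$ be an oriented incidence matrix of the remaining edges of $H$. Each such edge $e$ has $q_e\in\{1,2\}$ ends outside $A$, and each node outside $A$ lies on at most one of them. If $P$ is the coordinate projection onto $V(H)\setminus A$, it follows that

$$BPB^\top=\operatorname{diag}(q_e),\qquad L_0Pg=g\quad\text{for all }g\perp\mathcal Y. \tag{4.3}$$

Give the remaining edges the weights

$$w_e=\frac1{\delta\rho_e-q_e},\qquad\delta=\frac1{4K}.$$

Since $\delta\rho_e\le1/2$, we have $|w_e|\le2$.

Fix $\hat b\in\mathbb R^{V(H)}$ with zero sum, and put $\beta=\|\hat b\|_{1/\mu}$. On $\mathcal Y_0=\{y\in\mathcal Y:\mu^\top y=0\}$, inequality (4.2) gives $\|y\|_\mu\le K\|By\|_{1/\rho}$. The form $\|By\|^2_{1/\rho}$ is thus positive definite there. Hence there is $y\in\mathcal Y_0$ for which the vector $j$ defined by

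$$\delta\rho_e\,j_e=(By+BP\hat b)_e$$

satisfies $\langle j,By'\rangle=\langle\hat b,y'\rangle$ for all $y'\in\mathcal Y_0$. The same identity holds for $y'=\mathbf 1$, so $\hat b-B^\top j\perp\mathcal Y$.

Set $\hat x=y+P(\hat b-B^\top j)$. By (4.3),

$$L_0\hat x=\hat b-B^\top j,\qquad (B\hat x)_e=(\delta\rho_e-q_e)j_e=j_e/w_e .$$

Therefore the weighted Laplacian of $H$ maps $\hat x$ to $\hat b$.

To bound $\hat x$, apply Cauchy–Schwarz on each edge to get $\|BP\hat b\|_{1/\rho}\le\beta$. Taking $y'=y$ gives $\|By\|_{1/\rho}\le\beta+\delta K\beta=5\beta/4$. Consequently

$$\|y\|_\mu\le\tfrac54K\beta,\qquad\|P\hat b\|_\mu\le K\beta,\qquad\|PB^\top j\|_\mu\le\|j\|_\rho\le\tfrac94\beta/\delta=9K\beta ,$$

and so $\|\hat x\|_\mu\le12K\beta$.

Now weight each tree of the forest as in Lemma 4.1, and let $\Gamma$ be the direct sum of the resulting matrices. Given $b\in\mathbb R^V$ with zero sum, let $\hat b_v$ be its sum over the tree at $v$. Then $\beta\le\|b\|$. Extend $\hat x$ to be constant on each tree and add $\Gamma b$. The resulting vector $x$ agrees with $\hat x$ on $V(H)$, satisfies $L_wx=b$, and has $\|x\|\le15K\|b\|$. Finally, $\|L_w\|\le2(2\Delta_H+3)$. □

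We can verify (4.2) using cuts. Write $\partial_HS$ for the set of edges of $H$ with exactly one end in $S$.

**Lemma 4.3.** *Suppose that a core has $\Delta_H\le3$, that $\mu_v\le K$ for all $v$, and that*

$$\min\{\mu(S),\mu(V(H)\setminus S)\}\le K|\partial_HS|\qquad\text{for all }S\subseteq V(H).$$

*Then it is a $6K$-core.*

**Proof.** Shift $y$ so that 0 is a $\mu$-median, and let $\mathcal E$ be the sum in (4.2). Integrating the hypothesis over the level sets of $y|y|$ gives

$$\|y\|_\mu^2\le K\sum_{uv\in E(H)}|y_u-y_v|\,(|y_u|+|y_v|).$$

Name the ends of each edge so that $\mu_u\ge\mu_v$. Then $\rho_{uv}\le2\mu_u\le2K$. Using $|y_u|+|y_v|\le2|y_u|+|y_u-y_v|$ and Cauchy–Schwarz, we obtain

$$\|y\|_\mu^2\le2\sqrt6\,K\sqrt{\mathcal E}\,\|y\|_\mu+2K^2\mathcal E .$$

Thus $\|y\|_\mu\le(\sqrt6+\sqrt8)K\sqrt{\mathcal E}\le6K\sqrt{\mathcal E}$. □

We turn to the existence of cores. Write $\omega(H)$ for the treewidth of $H$ plus one. Call a set $T$ of $2k+1$ nodes *$k$-linked* in $H$ if, whenever $|Z|\le k$, some component of $H-Z$ contains a majority of $T$. We call this the *majority component*. A $k$-linked set remains $k$-linked in every supergraph. We use the following published facts.

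- **(F1)** [11, Ch. 11] For every $T\subseteq V(H)$ there is a set $Z$ with $|Z|\le\omega(H)$ such that each component of $H-Z$ contains at most half of $T$. Conversely, a graph of treewidth greater than $3k$, where $k\geq1$, has a $k$-linked set.
- **(F2)** [3, Theorem 1.1] There is an absolute constant $a_0$ such that every graph with $\omega\ge q\ge1$ has a subgraph with maximum degree at most three and $\omega\ge cq/\log^{a_0}(2q)$.
- **(F3)** [7] Suppose that a digraph has at most $k$ sinks, and that one unit from every node can be routed fractionally to the sinks with total flow at most $U$ through each node. Then it has a spanning forest directed toward the sinks in which every tree has at most $U(1+\ln k)$ nodes.

Call a graph *thin* if its maximum degree is at most three and no two of its nodes of degree three are adjacent. The next lemma follows Korhonen's argument [14].

**Lemma 4.4.** *Every graph with $\omega\ge q\ge1$ has a thin subgraph with $\omega\ge cq/\log^{5a_0}(2q)$.*

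**Proof.** Apply (F2), and partition the remaining edges into four matchings by Vizing's theorem [10]. We process the matchings in turn.

Contract the surviving edges of the current matching. This divides $\omega$ by at most two, since a contracted node can be replaced by its two ends in every bag of a tree decomposition. Apply (F2) again. Then undo the contractions, keeping one preimage of each retained edge. This last step does not decrease $\omega$.

Each surviving edge of the matching now meets at most three other edges, so its ends do not both have degree three. Later steps pass to subgraphs and preserve this property. □

Large treewidth is not yet enough, because the thin subgraph could lie in a small dense region that is poorly connected to most of the network. The next lemma avoids this.

**Lemma 4.5.** *If $\Psi m$ exceeds an absolute constant, then there are an integer $k\ge4$ with*

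$$c\,\Psi m/\log^{5a_0}(\Psi m)\le k\le\Psi m/16,$$

*a thin subgraph $H$ of $G$, and a $k$-linked set $T$ in $H$ with the following property. For every $Z\subseteq V$ with $|Z|\le k/4$, the majority component of $G-Z$ omits at most $3|Z|/\Psi$ nodes of $G$.*

**Proof.** We will twice use a greedy fact: if nonnegative numbers are each at most $A/2$ and sum to at least $A/4$, then some of them sum to a value in $[A/4,A/2]$.

*Step 1: a set that locates the bulk of the network.* Let $k_0=\lfloor\Psi m/16\rfloor$ and $|Z|\le k_0$. Some component $J(Z)$ of $G-Z$ has more than $m/2$ nodes. Otherwise a union of components would have size in $[m/4,m/2]$, forcing $|Z|\ge\Psi m/4$. The other components have at most $|Z|/\Psi$ nodes in total. Since $\Psi\le2$,

$$m-|J(Z)|\le3|Z|/\Psi\le3m/16. \tag{4.4}$$

Choose an inclusion-minimal set $D_0$ with $|D_0|>m/2$ and $|\mathcal N(D_0)|\le k_0$, and put $T_0=\mathcal N(D_0)$. Then $D_0\supseteq J(T_0)$, so $|D_0|\ge13m/16$. Also $|T_0|=k_0$, since otherwise we could remove a node from $D_0$.

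For $|Z|\le k_0$, the set $D_0\cap J(Z)$ has more than $m/2$ nodes. By minimality its boundary has at least $k_0$ nodes. That boundary lies in $(T_0\cap J(Z))\cup Z$, and hence

$$|T_0\setminus J(Z)|\le|Z|. \tag{4.5}$$

*Step 2: the choice of $H$.* A *separation* is a partition $(S,Z,S')$ of $V$ with no edge between $S$ and $S'$. By (4.5), every separation of $G$ satisfies

$$|Z|\ge\min\{|T_0\setminus S|,\ |T_0\setminus S'|\}. \tag{4.6}$$

Let $G_0$ be an edge-minimal spanning subgraph all of whose separations satisfy (4.6). Write $\mathcal N_0$ for boundaries in $G_0$.

We have $\omega(G_0)\ge k_0/4$. Otherwise (F1) and the greedy fact would give a separation with $|Z|<k_0/4$ and $k_0/4\le|S\cap T_0|\le k_0/2$, contrary to (4.6). Lemma 4.4 and (F1) now give a thin $H\subseteq G_0$ and a $k$-linked set $T$ in $H$, with $k\le k_0$ in the stated range.

*Step 3: no set $D\subseteq V\setminus T_0$ contains a majority of $T$ and has $|\mathcal N_0(D)|\le k/2$.* Suppose otherwise. Take an inclusion-minimal such $D$, and let $W=\mathcal N_0(D)$. Any two majorities of $T$ intersect, so $D$ contains the majority component of $G_0-W$. In particular, it contains an edge $uv$ of $G_0$.

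By minimality of $G_0$, the graph $G_0-uv$ has a separation $(S,Z,S')$ violating (4.6), with $u\in S$ and $v\in S'$. The partition

$$\big(S\cup D,\ \ (Z\setminus D)\cup(W\cap S'),\ \ S'\setminus(D\cup W)\big)$$

is a separation of $G_0$. Since $D\cap T_0=\emptyset$, its right side in (4.6) is at least that of $(S,Z,S')$. Its middle set must therefore be larger than $Z$. Together with the symmetric argument, this gives

$$|Z\cap D|+1\le\min\{|W\cap S|,\ |W\cap S'|\}. \tag{4.7}$$

Now $\mathcal N_0(D\cap S)\subseteq(W\setminus S')\cup(Z\cap D)\cup\{v\}$, which has at most $|W|$ nodes by (4.7). Likewise $|\mathcal N_0(D\cap S')|\le|W|$.

Delete $W\cup(Z\cap D)\cup\{v\}$ from $G_0$. This set has at most $2|W|\le k$ nodes. The majority component that remains meets $D$, so it lies in $D\cap S$ or in $D\cap S'$. Both are proper subsets of $D$, which contradicts minimality.

*Step 4: conclusion.* Let $|Z|\le k/4$, and let $U$ be the majority component of $G-Z$. Suppose that $U\ne J(Z)$. By (4.5), the set $Z'=Z\cup(U\cap T_0)$ has at most $k/2$ nodes. The majority component of $G-Z'$ lies in $U\setminus T_0$ and has its boundary in $Z'$, contrary to Step 3. Thus $U=J(Z)$, and (4.4) completes the proof. □

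It remains to attach all other nodes without overloading any cut of $H$. To do so we may have to discard part of $H$.

**Lemma 4.6.** *In the setting of Lemma 4.5, the graph $G$ has a $\big(Cm(1+\ln k)/k\big)$-core whose connected subgraph is thin.*

**Proof.** Put $K=2m/k$, so that $K\ge32/\Psi$. Let $Y\subseteq V(H)$ contain a majority of $T$.

A *drain into $Y$* is a nonnegative weighting of the paths of $G$ that meet $Y$ exactly in their last node, with one-node paths allowed. We require that the weight starting at each node be at most 1, and that the weight using each node outside $Y$ be at most $3K$. A drain is *full* if weight exactly 1 starts at every node. It is *pinned* if each edge of $\partial_HY$ is the last edge of paths of total weight at least $K$. Since the total weight is at most $m$, a pinned drain forces $|\partial_HY|\le k/2$.

*Step 1: a pinned drain can be made full.* A set $Z\subseteq V\setminus Y$ separates at most $3K|Z|$ nodes from $Y$, counting the nodes of $Z$. For $|Z|\le k/4$ this follows from Lemma 4.5, because the majority component meets $Y$. For $|Z|>k/4$ it holds because $3K|Z|>m$.

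By the max-flow min-cut theorem, all unit supplies outside $Y$ can be routed to $Y$ with node capacity $3K$. Regard $Y$ as a single sink, and augment the given drain to a maximum flow. Simple augmenting paths never decrease the flow on an arc entering the sink. Decomposing the flow into paths and giving weight 1 to each one-node path in $Y$ yields a full pinned drain.

*Step 2: trimming.* Choose an inclusion-minimal $Y$ that contains a majority of $T$ and has a pinned drain. The set $V(H)$ qualifies, so such a $Y$ exists. Fix a full pinned drain, and let $\nu_y\ge1$ be the weight ending at $y$. Then $\nu(Y)=m$. Write $\partial$ for edge boundaries in $H[Y]$. We claim that

$$\nu(S)\le K|\partial S|\qquad\text{whenever }S\subseteq Y\text{ and }|S\cap T|\le k. \tag{4.8}$$

Suppose not. Among the subsets of a violating set, choose $S$ to maximize $\nu(S)-K|\partial S|$, and put $Y'=Y\setminus S$. Then $S\neq\emptyset$ and $|\partial S|<k/2$. Deleting one end of each edge in $\partial_HY\cup\partial S$ removes at most $k$ nodes of $H$. The resulting majority component lies in $V(H)\setminus Y$, in $S$, or in $Y'$. The first two sets contain no majority of $T$, so $Y'$ does.

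Let $e(\cdot,\cdot)$ count the edges of $H$ between two sets. For $S_1\subseteq S$, comparing $S$ with $S\setminus S_1$ gives

$$K\,e(S_1,Y')\le\nu(S_1)+K\,e(S_1,S\setminus S_1).$$

These are the cut conditions for a flow in $H[S]$, with supplies at most $\nu$ and edge capacities $K$, that delivers exactly $K$ along each edge from $S$ to $Y'$. Such a flow therefore exists. It sends at most $3K$ through any node of $S$, since degrees in $H$ are at most three.

Decompose this flow into paths, and prefix them with the corresponding fractions of the drain paths ending in $S$. Discard the unused fractions, and keep all drain paths ending in $Y'$. No load outside $Y$ increases. We obtain a pinned drain into $Y'$, contrary to minimality. This proves (4.8).

One side of every cut of $Y$ contains at most $k$ nodes of $T$. Thus (4.8) shows that $H[Y]$ is connected. Applied to single nodes, it gives $\nu_y\le3K$.

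*Step 3: rounding to a forest.* We partition $Y$ into connected groups with $\nu$-weight in $[K,6K]$. Root a spanning tree of $H[Y]$ at a leaf, and repeatedly remove a lowest subtree of weight at least $K$. Each node has at most two children, so each removed subtree weighs at most $5K$. Join any final remainder to an adjacent group. Choose one sink in each group, and let $T_1$ be the set of sinks. Then $|T_1|\le m/K\le k$.

Form a digraph with arcs from each node outside $Y$ to its neighbors in $G$, and from each node of $Y\setminus T_1$ to its neighbors in $H[Y]$. Continue each drain path, within the group where it ends, to the sink of that group. All node loads are at most $6K$. By (F3), there is a spanning forest $F$ directed toward $T_1$ whose trees have at most $K'=6K(1+\ln k)$ nodes.

Delete the arcs of $F$ with tail in $Y$. The remaining forest and $H[Y]$ form a core with $\mu_y\le K'$.

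Let $S$ be as in (4.8). A group whose sink lies in $S$ is either contained in $S$ or contains an edge of $\partial S$. Hence

$$|S\cap T_1|\le\nu(S)/K+|\partial S|\le2|\partial S|.$$

A path of $F$ stays in $H[Y]$ once it reaches $Y$. So a tree of $F$ that contributes to $\mu(S)$ either has its sink in $S$ or contains an edge of $\partial S$. Therefore $\mu(S)\le3K'|\partial S|$. By Lemma 4.3, we have an $18K'$-core. □

We can now prove the three theorems.

**Proof of Theorem 3.1.** If $\Psi m$ is bounded by an absolute constant, apply Lemma 4.1 to a spanning tree. This gives $\kappa_\pm\le18m=O(1/\Psi)$. Otherwise Lemmas 4.5, 4.6 and 4.2 give the upper bound with $a=5a_0+1$. The number of nonzero weights is at most $3|Y|/2+(m-|Y|)\le3m/2$.

For the middle inequality, let $w$ be admissible with $\|L_w\|=1$. Then $\sum_jw_{ij}^2\le1$ for each $i$, so the nonnegative weights $w_e^2$ satisfy $\|L_{w^2}\|\le2$. Cauchy–Schwarz in each row gives $\|L_wx\|^2\le2\Delta\,x^\top L_{w^2}x$. Hence $\kappa(L_{w^2})\le4\Delta\,\kappa(L_w)^2$.

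Finally, let $L_w\succeq0$ be admissible and let $S$ attain $\Psi$. Put $Z=\mathcal N(S)$ and $S'=V\setminus(S\cup Z)$. No edge joins $S$ to $S'$, so

$$\|L_w\|\,|Z|\ge\mathbf 1_Z^\top L_w\mathbf 1_Z=\mathbf 1_S^\top L_w\mathbf 1_S+\mathbf 1_{S'}^\top L_w\mathbf 1_{S'}\ge\sigma(L_w)|S|/2 .$$

Thus $\kappa_+\ge1/(2\Psi)$, which is the first inequality. □

**Proof of Theorem 3.2.** Part (a) follows from Lemma 4.1, as above.

Let $\lambda_2$ be the spectral gap of the Laplacian $L$ with unit weights. If $w\ge0$ and $\max_ew_e=1$, then $L_w\preceq L$ and $\|L_w\|\ge2$. Therefore

$$2/\lambda_2\le\kappa_+\le2\Delta/\lambda_2. \tag{4.9}$$

In case (b), the graph $G$ itself, with one-node trees, is a $\sqrt{\kappa_+}$-core. Lemma 4.2 gives the bound.

In case (c), we have $\lambda_2=2-2\cos(\pi/\ell)$. Thus (4.9) and (3.1) give everything except $\kappa_\pm=O_r(\ell)$.

Number the coordinates along each side from zero. Let $H$ be induced by the nodes with at most one odd coordinate. It is connected. Its nodes with one odd coordinate have degree at most two, and its other nodes are pairwise nonadjacent. Give each node outside $H$ a parent by lowering its last odd coordinate by one. This defines a core with $\mu_v\le2^r$.

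Extend $y\in\mathbb R^{V(H)}$ to a vector $\tilde y$ that is constant on each tree. The roots of adjacent lattice nodes are joined by a path of length at most four in $H$, and each edge lies on $O_r(1)$ of these paths. Hence

$$\min_\alpha\|y-\alpha\mathbf 1\|_\mu^2\le\lambda_2^{-1}\sum_{ij\in E}(\tilde y_i-\tilde y_j)^2\le O_r(\ell^2)\sum_{uv\in E(H)}\frac{(y_u-y_v)^2}{\rho_{uv}} .$$

Lemma 4.2 completes the proof. □

**Proof of Theorem 3.3.** (a) The energy estimate follows the scheme of [5]. We include it to track the dependence on $\kappa$ and to account for a martingale term in the consensus error.

Choose $z^*$ with $Mz^*=-\nabla f(x^*)$ and $\|z^*\|\le\kappa\gamma$. Put $u^t=x^t-x^{t-1}$ and $d^t=z^{t+1}-z^t$, and define

$$Q(x)=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle\ge0,\qquad \Phi_t=\frac\eta2\|x^t-x^*\|^2+\frac{m\tau}2\|z^t-z^*\|^2 .$$

Then $\Phi_1\le\Lambda$. Convexity, smoothness and the primal update give

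$$Q(x^{t+1})\le-\langle\tilde z^{t+1}-z^*,Mx^{t+1}\rangle-\eta\langle u^{t+1},x^{t+1}-x^*\rangle+\frac{L_f}2\|u^{t+1}\|^2 .$$

Given the past, $m\tau d^t$ has mean $M\bar x^t$. Also $\langle d^t,M\bar x^t\rangle=\tau\|d^t\|^2$ and $x^{t+1}-\bar x^t=u^{t+1}-u^t$. It follows that

$$\mathbb E[Q(x^{t+1})+\Phi_{t+1}-\Phi_t]\le-\mathbb E\Big[\langle\tilde z^{t+1}-z^*,M(u^{t+1}-u^t)\rangle+\frac{4m}\tau\|u^{t+1}\|^2+\frac{m\tau}2\|d^t\|^2\Big].$$

Since $u^1=0$ and $\tilde z^{t+1}-\tilde z^t=md^t-(m-1)d^{t-1}$, summation by parts shows that the inner products on the right sum to

$$\langle z^{N+1}-z^*,Mu^{N+1}\rangle-\sum_{t=1}^N\big\langle d^t,M\big(mu^t-(m-1)u^{t+1}\big)\big\rangle .$$

Use $m\|d\|\|u\|\le\frac{m\tau}8\|d\|^2+\frac{2m}\tau\|u\|^2$ in the sum, and $\|z\|\|u\|\le\frac{m\tau}4\|z\|^2+\frac1{m\tau}\|u\|^2$ in the first term. We obtain

$$\mathbb E\Big[\sum_{t=1}^NQ(x^{t+1})+\frac{m\tau}4\sum_{t=1}^N\|d^t\|^2+\frac{m\tau}4\|z^{N+1}-z^*\|^2+\frac m\tau\|u^{N+1}\|^2\Big]\le\Lambda. \tag{4.10}$$

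Next, write

$$NM\underline x^N=m\tau z^*+m\tau(z^{N+1}-z^*)+Mu^{N+1}+\sum_{t=1}^N(M\bar x^t-m\tau d^t).$$

The last sum is a martingale with second moment at most $m^2\tau^2\sum_t\mathbb E\|d^t\|^2$. By (4.10) and $\Phi_1\le\Lambda$, the four terms have root mean square norms at most $\sqrt2$, $2$, $1/2$ and $2$ times $\sqrt{m\tau\Lambda}$, respectively. Therefore

$$\gamma\,\mathbb E\|\Pi\underline x^N\|\le\frac{6\kappa\gamma\sqrt{m\tau\Lambda}}N=\frac{6\sqrt{m\kappa\gamma R\Lambda}}N\le\frac{3\Lambda}N .$$

The objective bound follows from (4.10), the convexity of $Q$, and $|f(x)-f(x^*)|\le Q(x)+\gamma\|\Pi x\|$.

(b) Take $n=1$, and let $b$ be a unit eigenvector of $L_w$ with eigenvalue $\pm1/\kappa$. Set $f_i(x_i)=(x_i-b_i)^2/2$ and $x^1=b$. Then $x^*=0$ and $L_f=R=\gamma=1$. For $\xi_t=\mathbb E\langle b,x^t\rangle$ and $\bar\xi_t=2\xi_t-\xi_{t-1}$, the updates give

$$1-\xi_{t+1}=(1-\eta^{-1})(1-\xi_t)+\frac1{\eta\tau\kappa^2}\Big(\bar\xi_t+\frac1m\sum_{s=1}^{t-1}\bar\xi_s\Big),\qquad\xi_0=\xi_1=1 .$$

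Here $\eta\ge1$ and $\eta\tau\ge m$. If $|1-\xi_s|\le1/2$ for all $s\le t$, then $|\bar\xi_s|\le5/2$ for $1\le s\le t$. For $t\le m\kappa/6$ this gives

$$|1-\xi_{t+1}|\le\frac5{2m\kappa^2}\Big(t+\frac{t^2}{2m}\Big)\le\frac52\Big(\frac16+\frac1{72}\Big)<\frac12 .$$

By induction, $\mathbb E\|\Pi\underline x^N\|\ge\mathbb E\langle b,\underline x^N\rangle\ge1/2$. □

## 5. Examples

The following table lists orders of magnitude for four families. The first two attain the upper bound in (3.1) up to its logarithm. The third attains the lower bound with bounded degree, and the fourth shows that the factor $\Delta$ in the lower bound is needed.

| Network | $\Psi^{-1}$ | $\kappa_+$ | $\kappa_\pm$ |
|---|---|---|---|
| Lattice of side $\ell$, fixed dimension | $\ell$ | $\ell^2$ | $\ell$ |
| Complete binary tree | $m$ | $m$ | $m$ |
| The same tree with each edge subdivided once | $m$ | $m$ | $\sqrt m$ |
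| Two equal cliques sharing one node | $m$ | $m$ | $1$ |

The condition numbers in the first row are Theorem 3.2(c). In each of the other rows, one node separates a constant fraction of the graph, so $\Psi=\Theta(1/m)$ and $\kappa_+=\Omega(m)$. For both trees, the matrix (4.1) with unit weights has row sums $O(m)$, so $\kappa_+=O(m)$. For the two cliques, a spanning star gives $\kappa_+\le m$. The third row now follows from Theorem 3.2(b) and (3.1). It remains to determine $\kappa_\pm$ in the second and fourth rows.

*The complete binary tree.* Assume that the depth is at least three. Let $u$ be a child of the root and let $v$ be a child of $u$. Deleting $u$ and $v$ leaves components $S_1,S_2$ adjacent to $u$ and $S_3,S_4$ adjacent to $v$, each with at least $m/15$ nodes. Put

$$b=\frac{\mathbf 1_{S_1}}{|S_1|}-\frac{\mathbf 1_{S_3}}{|S_3|},\qquad b'=\frac{\mathbf 1_{S_2}}{|S_2|}-\frac{\mathbf 1_{S_4}}{|S_4|}.$$

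Admissible weights on a tree are all nonzero, so (4.1) applies. Only its term for the edge $uv$ contributes to $b^\top\Gamma b'$. Since $L_w\Gamma b'=b'$ and $b\perp\mathbf 1$,

$$\frac1{\|L_w\|}\le\frac1{|w_{uv}|}=|b^\top\Gamma b'|\le\frac{\|b\|\|b'\|}{\sigma(L_w)}\le\frac{30}{m\,\sigma(L_w)} .$$

Thus $\kappa_\pm\ge m/30$. Here the resistance between two adjacent branching nodes cannot be cancelled by any other weights. This is the obstruction that Definition 4.1 excludes.

*Two cliques.* Let $o$ be the common node, and let $S_1,S_2$ be the remaining parts of the cliques, each of size $q\ge4$. Use weight $1/q$ within each $S_i$, weight $q^{-1/2}$ between $o$ and $S_1$, and weight $-q^{-1/2}$ between $o$ and $S_2$.

Vectors with zero sum supported on one $S_i$ have eigenvalue $1\pm q^{-1/2}$. In the orthonormal basis $\mathbf 1_{S_1}/\sqrt q,\ \mathbf 1_{S_2}/\sqrt q,\ \mathbf e_o$ of the complementary space, $L_w$ is

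$$\begin{pmatrix}q^{-1/2}&0&-1\\0&-q^{-1/2}&1\\-1&1&0\end{pmatrix}.$$

Its eigenvalues are $0$ and $\pm\sqrt{2+1/q}$. Hence $\kappa_\pm\le3$.

## 6. Conclusion

Every connected network has a symmetric consensus matrix on its own edges whose condition number is nearly linear in $1/\Psi$. Whenever $\kappa_+$ is of order $\Psi^{-2}$, negative weights therefore give RIPD a square-root gain in the condition number, up to logarithms, without changing its updates.

The general construction is an existence proof, and its exponent $a$ is inherited from [3]. We have not determined whether the logarithmic factor is necessary, or how efficiently such weights can be computed beyond the cases of Theorem 3.2.
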